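\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqep}{\sqrt{\varepsilon}}
\newcommand{\A}{\vm{A}}
\newcommand{\B}{\vm{B}}
\newcommand{\C}{\vm{C}}
\newcommand{\F}{\vm{F}}
\newcommand{\PP}{\vm{\Pi}}
\newcommand{\x}{\vm{x}}
\newcommand{\e}{\vm{e}}
\newcommand{\rr}{\vm{r}}
\newcommand{\uu}{\vm{u}}
\newcommand{\ff}{\vm{f}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\PLL}{\mathrm{PLL}}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\textbf{THE MEAN SQUARE ERROR AND THE EXIT PROBLEM IN OPTIMAL PHASE ESTIMATION}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much smoothing can lengthen the mean time to lose lock (MTLL) in phase tracking. The phase is the output of an arbitrary finite-dimensional linear time-invariant system, the noise tends to zero, and lock is lost when the error reaches $\pi$. For the best filter, the best smoother and the Kalman-gain phase-locked loop (PLL), the exponent of the MTLL is within absolute constant factors of the reciprocal of the linearized mean square error (MSE). The advantage of the smoother in the exponent is at least $1/(4\pi^2)$ times its advantage in the MSE. It is at most $4.048\ldots$ times that advantage against the best filter, and $5.863\ldots$ times against the PLL. A first order model with an unstable pole shows that both upper constants are sharp. For models without unstable poles the same order relation holds at every fixed lag, and the exponent grows at most like the square root of the lag. For the standard model of order $N$, smoothing gains $10\log_{10}N+O(1)$ dB.
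\end{abstract}

\section{Introduction}
A coherent receiver has to follow a random phase $x(t)$ from noisy observations of the carrier $e^{ix(t)}$. Suppose that the estimate at time $t$ may use the observations up to time $t+\Delta$. The estimator is a filter if $\Delta=0$, a fixed lag smoother if $0<\Delta<\infty$, and an unrestricted smoother if $\Delta=\infty$.

Two figures of merit are used when the noise intensity $\eps$ is small. The mean square error (MSE) describes the small errors. It is computed from the linearized model and has the form $\eps P_\Delta$ \cite{VanTrees,KSH}. The mean time to lose lock (MTLL) describes the rare large errors, so it depends on the whole nonlinearity. Its best value grows like $\exp(\Lambda_\Delta/\eps)$. We write $\Lambda_{\PLL}$ for the exponent of the phase-locked loop (PLL) with the Kalman gain.

The effect of smoothing on the MSE is well understood. It is given by the innovations formula \cite{KailathFrost} and is bounded in terms of the peak signal to noise ratio \cite{Anderson}. Over the power law phase spectra the ratio $P_0/P_\infty$ is unbounded \cite{Laverick}. The MTLL, on the other hand, has been found one model at a time: exactly for the first order PLL \cite{Viterbi}, and by singular perturbations for the second order PLL \cite{BS}. Filters that maximize the time to exit a lock region were studied in \cite{FS}, and large deviations of nonlinear filters in \cite{PZ,RBA}.

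Loss of lock in smoothers was taken up by Ezri, Bobrovsky and Schuss \cite{EBS}. They derived heuristically a variational formula for the exponent of the time between cycle slips, and obtained gains of 12 dB and 10.25 dB over the first and second order PLL. They recalled the customary belief that the MTLL advantage of a smoother is proportional to its MSE advantage, and they concluded that the first cannot be predicted from the second.

Our aim is to find how large the advantage can be, over all the linear phase models admitted in \cite{EBS}. We define loss of lock by the error reaching $\pi$, and find that the customary belief is correct for the exponents, up to absolute constants:
\begin{equation}\label{main}
\frac1{4\pi^2}\,\frac{P_0}{P_\infty}\le\frac{\Lambda_\infty}{\Lambda_0}\le(4.048\ldots)\frac{P_0}{P_\infty},
\qquad
\frac{\Lambda_\infty}{\Lambda_{\PLL}}\le(5.863\ldots)\frac{P_0}{P_\infty}.
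\end{equation}
The two upper constants are the best possible in this class, which includes unstable models (Theorem \ref{th1}). If the model has no unstable pole, then $P_\Delta\Lambda_\Delta$ lies between two positive absolute constants at every lag, and $\Lambda_\Delta$ grows at most like $\sqrt\Delta$ (Theorem \ref{th2}). With an unstable pole the product can be arbitrarily small at intermediate lags.

The upper bounds on the exponents come from binary hypothesis testing, as in the Ziv--Zakai method \cite{ZZ,Berry}. The main work is in the lower bounds, for which we know of no earlier version that is uniform in the model. The difficulty is that an error trajectory can rest near a multiple of $2\pi$, or make a brief excursion of great height, while changing the carrier very little. The linearized model charges heavily for both. We therefore filter the trajectory until it lies in the linear range. For a fixed lag the cutoff of the filter has to move with time, and we control it by a maximal inequality and a bound on the decay of $P_\Delta$.

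\section{The mathematical model}
We use the scaled system of \cite{EBS}, with the two measurements combined into a complex one:
\begin{equation}\label{model}
d\x=\A\x\,dt+\sqep\,\B\,d\vm w,\quad \x(0)=0,\qquad x=\C\x,\qquad dy=e^{ix}dt+\sqep\,dv.
\end{equation}
Here $\vm w$, $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent standard Brownian motions, and the phase $x$ is scalar. We assume, without loss of generality, that $(\A,\B)$ is controllable and $(\A,\C)$ is observable. An \emph{unstable pole} is an eigenvalue of $\A$ with positive real part. Eigenvalues on the imaginary axis are not counted as unstable.

An estimator with lag $\Delta\in[0,\infty]$ is a jointly measurable real process $\hat x$ such that $\hat x(t)$ is a function of $y$ on $[0,t+\Delta]$. We put
\begin{equation}\label{tau}
\tau=\inf\{t\ge0:|\hat x(t)-x(t)|\ge\pi\},\qquad
\Lambda_\Delta=\lim_{\eps\to0}\eps\log\sup_{\hat x}\Ex\tau,
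\end{equation}
where the supremum is over all estimators with lag $\Delta$. The limit exists by Section \ref{s3}.

The linearized model has measurements $x\,dt+\sqep\,d(\operatorname{Im}v)$. Its steady-state error variance at lag $\Delta$ is $\eps P_\Delta$, and $P_\infty=\lim P_\Delta$. We need the following classical facts \cite{KSH,KailathFrost}. The Riccati equation
\begin{equation}\label{riccati}
\A\PP+\PP\A^T+\B\B^T=\PP\C^T\C\PP
\end{equation}
has a unique positive definite solution, $\F=\A-\PP\C^T\C$ is a Hurwitz matrix, and $P_0=\C\PP\C^T$. The scaled autocovariance of the filtering error is $k(t)=\C e^{\F t}\PP\C^T$, so $|k|\le P_0$. Moreover,
\begin{gather}
P_\Delta=P_0-\int_0^\Delta k(t)^2dt,\label{innov}\\
\Sigma(s):=1-\int_0^\infty e^{-st}k(t)\,dt=\frac{\det(s-\A)}{\det(s-\F)},\qquad
|\Sigma(i\omega)|^2=\frac1{1+S(\omega)},\label{sens}
\end{gather}
where $S(\omega)=|\C(i\omega-\A)^{-1}\B|^2$. The PLL is the steady-state extended Kalman filter
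\[
d\hat\x=\A\hat\x\,dt+\PP\C^T\operatorname{Im}(e^{-i\hat x}dy),\qquad\hat\x(0)=0,\qquad \hat x=\C\hat\x.
\]
For it we put $\Lambda_{\PLL}=\liminf_{\eps\to0}\eps\log\Ex\tau$. Clearly $\Lambda_{\PLL}\le\Lambda_0$.

A \emph{trajectory} is a solution of
\begin{equation}\label{control}
\dot\rr=\A\rr+\B\uu,\qquad r=\C\rr,
\end{equation}
with $\uu$ locally square integrable, such that $\rr$ and $\uu$ vanish before some finite time. We denote it by $r$. Its cost, which is the functional of \cite{EBS}, and its linearized cost are
\[
J_t[r]=\int_{-\infty}^t\Big[4\sin^2\frac r2+|\uu|^2\Big]ds,\qquad
I_t[r]=\int_{-\infty}^t\big[r^2+|\uu|^2\big]ds.
\]
We have $J_t\le I_t$. Since $4\sin^2(r/2)=|e^{ir}-1|^2$, the functional $\sqrt{J_t}$ is subadditive. In the linearized model, $I/\eps$ is the precision form of the Gaussian posterior. This gives the usual dual description of the MSE,
\begin{equation}\label{dual}
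P_\Delta=\sup_r\frac{r(t)^2}{I_{t+\Delta}[r]}\qquad(t\in\mathbb R,\ 0\le\Delta<\infty).
\end{equation}
Its nonlinear counterpart is
\[
m_\Delta=\inf\{J_\Delta[r]:|r(0)|\ge2\pi\}\quad(\Delta<\infty),\qquad m_\infty=\lim_{\Delta\to\infty}m_\Delta.
\]
The numbers $m_\Delta$ are nondecreasing. They are bounded, because by controllability a trajectory can reach $2\pi$ and return to the zero state. The letters $c$ and $K$ denote positive constants that may change from line to line, and $\sinc\xi=(\sin\xi)/\xi$.

\section{The MTLL in the optimal estimator}\label{s3}
The first step is to reduce the problem to a deterministic one, by showing that $\Lambda_\Delta=m_\Delta/8$.

\paragraph{Intervals of small cost.}
Call $\rr_*$ a \emph{lock point} if $\A\rr_*=0$ and $\C\rr_*\in2\pi\mathbb Z$. By observability $\C$ is injective on $\ker\A$. We claim that if solutions of \eqref{control} have cost tending to zero on $[0,1]$, then their initial states $\rr_n$ approach the set of lock points.

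Put $h_n(t)=\C e^{\A t}\rr_n$. The forced responses tend to zero uniformly, so $e^{ih_n}\to1$ in $L^2[0,1]$. Suppose that $|\A\rr_n|\to\infty$ along a subsequence. Along a further subsequence $\dot h_n/|\A\rr_n|$ converges in $C^1$ to an analytic function, which is nonzero by observability. Integration by parts away from its finitely many zeros gives $\int_0^1e^{ih_n}dt\to0$, a contradiction. Thus $\A\rr_n$ is bounded. Every limit point $\vm\xi$ of this sequence satisfies $\C e^{\A t}\vm\xi\equiv0$, because $e^{ih_n}\to1$. Hence $\A\rr_n\to0$ and $e^{i\C\rr_n}\to1$, which proves the claim.

By controllability, two states within $\delta$ of the same lock point can be joined in unit time at cost $O(\delta^2)$. Say that a trajectory \emph{terminates} if after some time it rests at a lock point with $\uu=0$. For large $\Delta$, a near minimizer for $m_\Delta$ has a unit interval of small cost in $[0,\Delta]$, where it can be terminated at small cost. Therefore
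\begin{equation}\label{term}
m_\infty=\inf\{J_\infty[r]:|r(0)|\ge2\pi,\ r\text{ terminates}\}.
\end{equation}

\paragraph{A bound for every estimator.}
Write $\ff=\sqep\,\vm w$. The pair $(\ff,y)$ determines, and is determined by,
\[
\Xi(t)=\Big(\ff(t),\ \int_0^te^{-ix}dy-t\Big),
\]
which is $\sqep$ times a standard Brownian motion. Let $r$ be a trajectory that vanishes for $t\le0$ and has $|r(t_*)|\ge2\pi$. If $\Delta<\infty$, put $L=t_*+\Delta$. If $\Delta=\infty$, let $r$ terminate by a time $L\ge t_*$. Put $D^2=J_L[r]/\eps$ and let $\Phi$ be the standard normal distribution function.

Let $T_j$ be the map that adds $\uu(\cdot-jL)$ to $\dot\ff$ and leaves $y$ unchanged. It adds $r(\cdot-jL)$ to $x$ and does not change $\hat x$. Under the image measure, $\Xi$ acquires the deterministic drift $(\uu,e^{-ir}-1)(\cdot-jL)$. So on the block $[jL,(j+1)L]$ the two laws are Gaussian shifts at distance $D$, and the larger of their two densities has integral $2\Phi(D/2)$. Let $G_j$ be the event that $|\hat x-x|<\pi$ at time $jL+t_*$, and let $G=G_0\cap\dots\cap G_{n-1}$.

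Suppose that $\Delta<\infty$. Then $G_j$ is determined by $(\ff,y)$ up to time $(j+1)L$, and it is disjoint from $T_jG_j$. Condition on the past of $jL$. The probability of $G_j$ equals that of $T_jG_j$ under the image measure, so twice this probability is at most $2\Phi(D/2)$. Hence $\Pr G\le\Phi(D/2)^n$.

Suppose that $\Delta=\infty$, and consider the $2^n$ compositions of subsets of $T_0,\dots,T_{n-1}$. The images of $G$ are pairwise disjoint, as is seen at the first index where two subsets differ. Each drift is supported in its own block, so the largest of the $2^n$ image densities has integral $(2\Phi(D/2))^n$. Again $\Pr G\le\Phi(D/2)^n$.

In both cases $\Ex\tau\le L/(1-\Phi(D/2))$. Minimizing over $r$, we obtain
\begin{equation}\label{upper}
\limsup_{\eps\to0}\eps\log\sup_{\hat x}\Ex\tau\le m_\Delta/8.
\end{equation}

\paragraph{An estimator that attains the bound.}
It suffices to treat $\Delta<\infty$. We take the midpoint of all phases that explain the data with noise of moderate energy. This idea comes from set-membership estimation and optimal recovery \cite{BR,Donoho}.

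Fix $R>0$ with $4R^2<m_\Delta$ and a trajectory $r_0$ with $r_0(0)=1$. Choose $\delta\in(0,1)$ so small that
\begin{equation}\label{choice}
\sqrt{4R^2+5\delta}+\delta\sqrt{I_\Delta[r_0]}<\sqrt{m_\Delta}.
\end{equation}
For a large enough integer $L_0$ the following holds.
\begin{quote}
$(*)$ There is no solution of \eqref{control} on $[s,t_*+\Delta]$ with cost at most $4R^2+4\delta$, with $|r|\le|r(t_*)|=2\pi-\delta$ on $[s,t_*]$, and with either $\rr(s)=0$ or $t_*-s\ge L_0$.
\end{quote}
Indeed, if $t_*-s\ge L_0$, then $[s,t_*]$ contains a unit interval of small cost. The nearby lock point must be $0$, since $|r|\le2\pi-\delta$. So we can start the solution from rest there, at an extra cost of at most $\delta$. In either case, adding $\pm\delta r_0(\cdot-t_*)$ raises $|r(t_*)|$ to $2\pi$, and \eqref{choice} contradicts the definition of $m_\Delta$.

Put $L=L_0+1+\Delta$. For any continuous input $\ff$ with $\ff(0)=0$, let $\vm z$ solve $d\vm z=\A\vm z\,dt+\B\,d\ff$ with $\vm z(0)=0$, and let $z=\C\vm z$. On a window $[s,s+L]$ define
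\[
p(t)=\C e^{\A(t-s)}\vm z(s),\qquad V(t)=\int_s^te^{-ip}\,(dy-e^{iz}dt').
\]
Since $p$ is smooth, $V$ is defined pathwise and is continuous in $\ff$. Let $\mathcal K$ be the compact set of paths $\int_s^{\,\cdot}(\vm g_1,g_2)\,dt$ with $\|(\vm g_1,g_2)\|_{L^2[s,s+L]}\le R$. Let $\mathcal T_n$ be the set of inputs such that, for every integer $s\in[0,n\delta]$, the path
\[
\big(\ff(t)-\ff(s),\ V(\min(t,n\delta+\Delta))\big),\qquad s\le t\le s+L,
\]
is at uniform distance less than $\eta$ from $\mathcal K$. We show that for some $\eta>0$, independent of $n$ and $y$, any two inputs $\ff,\ff'\in\mathcal T_n$ satisfy
\begin{equation}\label{diam}
|z'(t)-z(t)|<2\pi-\delta\qquad\text{for }t\le(n+1)\delta.
\end{equation}

Suppose that there are counterexamples with $\eta\to0$. For each of them put $\rr=\vm z'-\vm z$, let $t_*$ be the first time at which $|r|=2\pi-\delta$, and use the window with $s=\max(0,\lfloor t_*\rfloor-L_0)$. Either $\rr(s)=0$, or $|r|\le2\pi$ on $[s,s+1]$. By observability the states $\rr(s)$ are therefore bounded. Translate the windows to a common interval and pass to a subsequence. The two tested paths converge to elements of $\mathcal K$, with derivatives $(\vm g_1,g_2)$ and $(\vm g_1',g_2')$. The times $t_*$ converge, $p'-p$ converges in $C^1$, and $z-p$ converges uniformly. Also $\rr$ converges uniformly to a solution of \eqref{control} with $\uu=\vm g_1'-\vm g_1$. For $t\le t_*+\Delta-\delta$ the stopping of $V$ has no effect, and
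\[
\int_s^te^{i(z-p)}(e^{ir}-1)\,dt'=V(t)-\int_s^te^{i(p'-p)}dV'.
\]
Integrate the last term by parts and pass to the limit. This gives $|e^{ir}-1|\le|g_2|+|g_2'|$ almost everywhere on that interval. The limit solution thus has cost at most $4R^2+4\delta$ on $[s,t_*+\Delta]$, contrary to $(*)$. This proves \eqref{diam}.

For $n\delta\le t<(n+1)\delta$, let $\hat x(t)$ be the midpoint between the infimum and the supremum of $z(t)$ over $\mathcal T_n$, or $0$ if $\mathcal T_n$ is empty. The set $\mathcal T_n$ is open, so a fixed countable dense set of inputs suffices to compute these extremes. Thus $\hat x$ is measurable and has lag $\Delta$. By \eqref{diam}, its error is less than $\pi$ whenever the true input lies in $\mathcal T_n$.

For the true input, $(\ff-\ff(s),V)$ is $\sqep$ times a standard Brownian motion. By Schilder's theorem \cite{DZ}, its distance from $\mathcal K$ is at least $\eta$ with probability at most $\exp\{-(R^2/2-o(1))/\eps\}$. Stopping $V$ does not increase that distance. A union bound over the windows gives
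\[
\Pr\{\tau<T\}\le(T+1)\exp\{-(R^2/2-o(1))/\eps\}.
\]
Hence $\liminf\eps\log\Ex\tau\ge R^2/2$. We let $4R^2$ increase to $m_\Delta$ and combine this with \eqref{upper}.

\begin{proposition}\label{prop}
For every model \eqref{model} and every $\Delta\in[0,\infty]$, the limit in \eqref{tau} exists and $\Lambda_\Delta=m_\Delta/8$.
\end{proposition}

\section{The MTLL and the MSE in the filter and the smoother}\label{s4}
Since $J\le I$, equation \eqref{dual} gives $m_\Delta\le4\pi^2/P_\Delta$, that is,
\begin{equation}\label{up}
P_\Delta\Lambda_\Delta\le\pi^2/2\qquad(0\le\Delta\le\infty).
\end{equation}
We now derive lower bounds. Let $\alpha=1.8954\ldots$ be the positive root of $\sin\alpha=\alpha/2$, and put
\[
\kappa_0=\int_0^{2\pi}\frac{\sin^2(\xi/2)}{\xi}\,d\xi\approx1.2188,\qquad
\kappa_{\PLL}=\int_0^\alpha(2\sin\xi-\xi)\,d\xi\approx0.8416.
\]

\paragraph{The smoother.}
Let $r$ terminate and let $|r(0)|\ge2\pi$. For $h>0$ consider the trajectory $g(t)=r(t)-r(t-h)$. The number $\max|g|$ is continuous in $h$, tends to zero with $h$, and is at least $2\pi$ for large $h$. Choose $h$ so that $\max|g|=\pi$. Then $g^2\le\pi^2\sin^2(g/2)$ everywhere. By \eqref{dual} and the subadditivity of $\sqrt J$,
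\[
\pi^2\le P_\infty I_\infty[g]\le\frac{\pi^2}4P_\infty J_\infty[g]\le\pi^2P_\infty J_\infty[r].
\]
With \eqref{term} this gives $P_\infty\Lambda_\infty\ge1/8$.

\paragraph{The filter.}
Let $|r(0)|\ge2\pi$ and put $\xi(t)^2=P_0I_t[r]$. By \eqref{dual} we have $|r(t)|\le\xi(t)$, so $\xi$ rises from $0$ to $2\pi$ by time $0$. The function $\sinc(\xi/2)$ is nonnegative and decreasing on $[0,2\pi]$. As long as $\xi\le2\pi$, therefore,
\[
4\sin^2\frac r2+|\uu|^2\ge\sinc^2\Big(\frac\xi2\Big)\,(r^2+|\uu|^2)=\frac8{P_0}\,\frac{\sin^2(\xi/2)}{\xi}\,\dot\xi.
\]
Integration gives $J_0[r]\ge8\kappa_0/P_0$, so $P_0\Lambda_0\ge\kappa_0$.

\paragraph{The PLL.}
We use the quadratic form that underlies the gain margin of the constant gain extended Kalman filter \cite{SA}. The error $\e=\hat\x-\x$, with $e=\C\e$, is a diffusion with drift $\A\e-\PP\C^T\sin e$ and diffusion matrix $\eps\vm D$, where $\vm D=\PP\C^T\C\PP+\B\B^T$. For a function $\Psi(\e)$ put
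\[
\mathcal H[\Psi]=\nabla\Psi^T(\A\e-\PP\C^T\sin e)+\tfrac12\nabla\Psi^T\vm D\nabla\Psi.
\]
This expression is convex in $\Psi$. Let $W=\e^T\PP^{-1}\e$, so that $e^2\le P_0W$, and let
\[
\varphi(W)=\int_0^W\Big(\sinc\sqrt{P_0w}-\frac12\Big)dw,\qquad\varphi(\alpha^2/P_0)=\kappa_{\PLL}/P_0.
\]
Fix $0<\theta<1$ and $0<W_1<\alpha^2/P_0$. On the ellipsoid $W\le W_1$ we have $|e|<\pi$ and $c\le2\varphi'(W)\le2\sinc e-1\le1$. By \eqref{riccati},
\[
\mathcal H[\theta\varphi(W)]=\theta\varphi'\Big[e^2(1-2\sinc e+2\theta\varphi')+|\B^T\PP^{-1}\e|^2(2\theta\varphi'-1)\Big]\le-ce^2.
\]
To make the right side negative definite, let $U=\e^T\vm Q\e$, where $\F^T\vm Q+\vm Q\F=-\vm I$. The drift equals $\F\e+\PP\C^T(e-\sin e)$, so $\mathcal H[\eta U]\le\eta(Ke^2-|\e|^2/2)$ for small $\eta>0$. By convexity, for small $\eta$ the function $\Psi=\theta^2\varphi(W)+(1-\theta)\eta U$ satisfies $\mathcal H[\Psi]\le-c|\e|^2$ on the ellipsoid.

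The generator of $\e$, applied to $\exp(\Psi/\eps)$, is then at most $(K-c|\e|^2/\eps)\exp(\Psi/\eps)$. Since $\Psi\le K|\e|^2$, this is bounded above by a constant independent of $\eps$. Dynkin's formula at the exit time from the ellipsoid gives $\exp\{\theta^2\varphi(W_1)/\eps\}\le1+K\,\Ex\tau$. We let $\eps\to0$, and then $\theta\to1$ and $W_1\to\alpha^2/P_0$, to obtain $P_0\Lambda_{\PLL}\ge\kappa_{\PLL}$.

\paragraph{An extremal model.}
Consider $dx=ax\,dt+\sqep\,dw$ and put $b=\sqrt{a^2+1}$. Equations \eqref{riccati} and \eqref{innov} give
\begin{equation}\label{scalar}
P_0=a+b,\qquad P_\Delta=\frac{1+P_0^2e^{-2b\Delta}}{2b}.
\end{equation}
Let $a\to+\infty$. The path $r=2\pi e^{at}$ needs no input, and it can be started from rest in the remote past at arbitrarily small cost. So $m_0\le4\kappa_0/a$, and $P_0\Lambda_0\to\kappa_0$.

The PLL error satisfies $de=(ae-P_0\sin e)\,dt+\sqrt{\eps(P_0^2+1)}\,d\beta$, with $\beta$ a Brownian motion. The exit time formula for a one-dimensional potential well gives
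\[
P_0\Lambda_{\PLL}=\frac{2P_0}{P_0^2+1}\max_{0\le e\le\pi}\int_0^e(P_0\sin\xi-a\xi)\,d\xi\longrightarrow\kappa_{\PLL}.
\]
A terminating trajectory returns to $0$, so $\int_0^\infty(\dot r-ar)^2dt\ge-4a\int_0^\infty r\dot r\,dt=2ar(0)^2$. Hence $m_\infty\ge8\pi^2a$ and $P_\infty\Lambda_\infty\to\pi^2/2$. This one family is therefore extremal for the filter, the PLL and the smoother at once.

For $a<0$ the same computation on $(-\infty,0]$ gives $m_0\ge8\pi^2|a|$. So $P_\Delta\Lambda_\Delta\to\pi^2/2$ at every lag as $a\to-\infty$. We have proved the following.

\begin{theorem}\label{th1}
For every model \eqref{model},
\[
\kappa_{\PLL}\le P_0\Lambda_{\PLL},\qquad
\kappa_0\le P_0\Lambda_0\le\frac{\pi^2}2,\qquad
\frac18\le P_\infty\Lambda_\infty\le\frac{\pi^2}2.
\]
Consequently \eqref{main} holds, with the upper constants $\pi^2/(2\kappa_0)$ and $\pi^2/(2\kappa_{\PLL})$. These two constants, as well as $\kappa_{\PLL}$, $\kappa_0$ and $\pi^2/2$, are the best possible over all models \eqref{model}.
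\end{theorem}

\section{The MTLL in the fixed lag smoother}\label{s5}
The bounds at $\Delta=0$ and $\Delta=\infty$ do not imply a bound in between. In the model \eqref{scalar} let $a\to+\infty$ and $\Delta=(\log a)/a$. Then $P_\Delta=O(1/a)$. Continuing a trajectory with zero input gives $m_\Delta\le m_0+4\Delta=O((\log a)/a)$. Thus
\begin{equation}\label{fail}
P_\Delta\Lambda_\Delta\to0.
\end{equation}
The linearized model profits from the exponential growth of a wrong trajectory, whereas the carrier has bounded amplitude.

From now on we assume that there is no unstable pole. All the constants $c$ and $K$ below are absolute.

\paragraph{The decay of the MSE with the lag.}
We first prove that
\begin{equation}\label{decay}
P_\ell\le K\sqrt{\Delta/\ell}\;P_\Delta\qquad(0<\ell\le\Delta<\infty).
\end{equation}
For $\sigma>0$ consider the average $\bar P(\sigma)=\int_0^\infty2\sigma e^{-2\sigma\ell}P_\ell\,d\ell$. By \eqref{innov}, Fourier inversion and Parseval's identity,
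\[
\bar P(\sigma)=k(0)-\int_0^\infty e^{-2\sigma t}k(t)^2dt=\frac1{2\pi}\int\big(1-|\Sigma(\sigma+i\omega)|^2\big)\,d\omega.
\]
By \eqref{sens} and our assumption, the bounded rational function $\Sigma$ has no zero in the open right half plane. It is therefore an outer function \cite{Garnett}, and
\[
-\log|\Sigma(\sigma+i\omega)|^2=h_\sigma(\omega):=\frac1\pi\int\frac{\sigma\,d\mu(\omega')}{\sigma^2+(\omega-\omega')^2},
\]
where $d\mu=\log(1+S)\,d\omega$ is a finite measure. Consequently
\begin{equation}\label{pbar}
c\int\min(1,h_\sigma)\,d\omega\le\bar P(\sigma)\le K\int\min(1,h_\sigma)\,d\omega.
\end{equation}

Fix $\sigma$. Partition the line into intervals $\Omega_j$ whose masses $\mu_j=\mu(\Omega_j)$ satisfy $|\Omega_j|^2=\sigma^2+\sigma\mu_j$. The intervals can be chosen successively in both directions from $0$, by the intermediate value theorem. The contribution of $\Omega_j$ to $h_\sigma$ has integral $\mu_j$. Outside the concentric interval of triple length, its integral is at most $2\sigma\mu_j/(\pi|\Omega_j|)\le|\Omega_j|$. Since $\min(1,\cdot)$ is subadditive,
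\[
\int\min(1,h_\sigma)\,d\omega\le\sum_j\min(\mu_j,4|\Omega_j|)\le K\sum_j\min(\mu_j,\sqrt{\sigma\mu_j}).
\]
Now let $\sigma'\le\sigma$. The contribution of $\Omega_j$ to $h_{\sigma'}$ is an average of Poisson integrals of point masses $\mu_j$ placed in $\Omega_j$. Every such point has half the length of $\Omega_j$ on at least one side of it, and $|\Omega_j|\ge\max(\sigma',\sqrt{\sigma'\mu_j})$. Since $\min(1,\cdot)$ is concave,
\[
\int_{\Omega_j}\min(1,h_{\sigma'})\,d\omega\ge\int_0^{|\Omega_j|/2}\min\Big(1,\frac{\sigma'\mu_j}{\pi(\sigma'^2+\xi^2)}\Big)d\xi
\ge\frac1{4\pi}\min(\mu_j,\sqrt{\sigma'\mu_j}).
\]
Summing over $j$ and using \eqref{pbar}, we obtain
\begin{equation}\label{root}
\bar P(\sigma')\ge c\sqrt{\sigma'/\sigma}\;\bar P(\sigma)\qquad(0<\sigma'\le\sigma).
\end{equation}

It remains to remove the averaging. Put $\sigma=1/\Delta$. As $P_\ell$ is nonincreasing, $\bar P(\sigma)\ge(1-e^{-2})P_\Delta$. For the opposite inequality, split the integral that defines $\bar P(\sigma/n)$ at $\ell=\Delta$. With \eqref{root} this gives
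\[
\frac c{\sqrt n}\bar P(\sigma)\le\bar P(\sigma/n)\le\frac{e^2}n\bar P(\sigma)+P_\Delta.
\]
Taking for $n$ a large absolute constant, we find that
\begin{equation}\label{equiv}
c\bar P(1/\Delta)\le P_\Delta\le K\bar P(1/\Delta).
\end{equation}
Now \eqref{decay} follows from \eqref{root}. Also, \eqref{innov} and $|k|\le P_0$ give $P_\ell\ge P_0/2$ for $\ell\le1/(2P_0)$. Hence
\begin{equation}\label{decay0}
P_\Delta\ge\frac{cP_0}{\sqrt{1+P_0\Delta}}.
\end{equation}

\paragraph{A high-pass filter with a moving cutoff.}
Let $0<\Delta<\infty$, let $r$ be a trajectory with $|r(0)|\ge2\pi$, and write $J=J_\Delta[r]$. Our goal is the inequality $P_\Delta J\ge c$. For $\lambda>0$ let
\[
H_\lambda r(s)=r(s)-\int_0^\infty\lambda e^{-\lambda\xi}r(s-\xi)\,d\xi.
\]
This is a trajectory with input $H_\lambda\uu$. If $\lambda\le\lambda'$, then $H_{\lambda'}r$ and $(H_\lambda-H_{\lambda'})r$ are obtained from $H_\lambda r$ by the causal filters $(i\omega+\lambda)/(i\omega+\lambda')$ and $(\lambda'-\lambda)/(i\omega+\lambda')$. The squares of their moduli add up to at most $1$. By Parseval's identity and causality,
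\begin{equation}\label{band}
I_t[(H_\lambda-H_{\lambda'})r]\le I_t[H_\lambda r]-I_t[H_{\lambda'}r].
\end{equation}

For $t\in[0,\Delta]$, let $\lambda(t)$ be the least $\lambda$ such that
\[
|r(s)-r(s')|\le\pi\qquad\text{whenever }s,s'\le t\text{ and }|s-s'|\le1/\lambda.
\]
The function $\lambda(t)$ is positive, finite and nondecreasing. By continuity, when $\lambda=\lambda(t)$ some such pair $s'<s$ gives equality. Write $g_t=H_{\lambda(t)}r$. Since $r(s)-r(s')=g_t(s)-g_t(s')+\lambda(t)\int_{s'}^sg_t$, we get
\begin{equation}\label{big}
\sup_{s\le t}|g_t(s)|\ge\pi/3\qquad\text{for every }t\in[0,\Delta].
\end{equation}

Next we bound $g_t$ pointwise by the nonlinear cost. Put $q=|e^{ir}-1|$, and let $q^*(s)=\sup_{h>0}h^{-1}\int_{s-h}^sq$ be its maximal function. Let $s\le t$ and $\lambda=\lambda(t)$. Over a step of length at most $1/\lambda$ before time $t$, $r$ changes by at most $\pi$. The change is therefore at most $\pi/2$ times the sum of the values of $q$ at the ends of the step. Stepping from $s-\xi$ to $s$, we obtain
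\[
|r(s)-r(s-\xi)|\le\frac\pi2q(s)+\pi\sum_{0\le j<\lambda\xi}q(s-\xi+j/\lambda).
\]
Integrate against $\lambda e^{-\lambda\xi}d\xi$. The $j$th term of the sum contributes at most $e^{-j}q^*(s)$, so $|g_t(s)|\le K(q+q^*)(s)$. Clearly $|H_\lambda\uu|\le|\uu|+|\uu|^*$ as well. By the Hardy--Littlewood maximal theorem \cite{Garnett}, there is one function $M$, independent of $t$, such that
\begin{equation}\label{major}
g_t(s)^2+|H_{\lambda(t)}\uu(s)|^2\le M(s)\quad(s\le t),\qquad\int_{-\infty}^\Delta M\,ds\le KJ.
\end{equation}

Define
\[
\Gamma(t)=\int_{-\infty}^tM\,ds-I_t[g_t],\qquad 0\le t\le\Delta.
\]
Then $0\le\Gamma\le KJ$. For $t<t'$, inequality \eqref{major} gives $I_t[g_{t'}]\ge I_{t'}[g_{t'}]-\int_t^{t'}M\,ds$. Together with \eqref{band}, this yields
\begin{equation}\label{tele}
I_t[g_t-g_{t'}]\le\Gamma(t')-\Gamma(t).
\end{equation}
In particular $\Gamma$ is nondecreasing. Apply the weak type maximal inequality to the measure $d\Gamma$. If $K$ is large enough, it gives a set of positive measure of times $t\in[0,\Delta/2]$ such that
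\begin{equation}\label{good}
\Gamma(t')-\Gamma(t)\le KJ\,\frac{t'-t}\Delta\qquad\text{for all }t'\in(t,\Delta].
\end{equation}
Fix such a $t$ at which the monotone function $\lambda$ is continuous.

Put $t_j=t+2^{-j}(\Delta-t)$ for $j\ge0$. Pointwise,
\[
g_t=\sum_{j\ge0}d_j,\qquad d_0=g_{t_0},\qquad d_j=g_{t_j}-g_{t_{j-1}}\quad(j\ge1).
\]
We have $I_{t_j}[d_j]\le K2^{-j}J$, by \eqref{major} for $j=0$ and by \eqref{tele} and \eqref{good} for $j\ge1$. If $s\le t$, then $t_j-s\ge2^{-j-1}\Delta$. So \eqref{dual} and \eqref{decay} give
\[
d_j(s)^2\le P_{2^{-j-1}\Delta}\,I_{t_j}[d_j]\le K2^{-j/2}P_\Delta J.
\]
Summing the square roots, we obtain $\sup_{s\le t}|g_t(s)|\le K\sqrt{P_\Delta J}$. Comparison with \eqref{big} gives $P_\Delta J\ge c$, as required. We combine this with Proposition \ref{prop} and with \eqref{up}, \eqref{fail}, \eqref{decay} and \eqref{decay0}.

\begin{theorem}\label{th2}
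There are absolute constants $c,K>0$ such that every model \eqref{model} without unstable poles satisfies
\[
c\le P_\Delta\Lambda_\Delta\le\frac{\pi^2}2\qquad(0\le\Delta\le\infty),
\]
and, for $0<\ell\le\Delta<\infty$,
\begin{equation}\label{growth}
\Lambda_\Delta\le K\sqrt{\Delta/\ell}\;\Lambda_\ell,\qquad\Lambda_\Delta\le K\sqrt{1+P_0\Delta}\;\Lambda_0.
\end{equation}
If unstable poles are allowed, the infimum of $P_\Delta\Lambda_\Delta$ over models and lags is zero.
\end{theorem}

\section{The MTLL with standard phase models}
In the standard model of order $N$, the $N$th derivative of the phase is white noise, so $S(\omega)=\omega^{-2N}$. The Wiener formulas \cite{VanTrees} give
\[
P_0=\frac1{2\pi}\int\log(1+S)\,d\omega=\frac1{\sin(\pi/2N)},\qquad
P_\infty=\frac1{2\pi}\int\frac S{1+S}\,d\omega=\frac{P_0}{2N}.
\]

For $N=1$, the inequality $\dot r^2+4\sin^2(r/2)\ge4|\dot r\sin(r/2)|$ gives $m_0\ge16$. The path $r=4\arctan e^t$, joined to $0$ and $2\pi$ at distant times, gives $m_\infty\le16$. Thus $\Lambda_\Delta=2$ at every lag, which is also the exponent of the PLL \cite{Viterbi}.

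For $N=2$ the same path costs $8+8/3$, so $\Lambda_\infty\le4/3$ and $P_\infty\Lambda_\infty\le\sqrt2/3$. For completed slips in these two models, \cite{EBS} reports the exponents $8$ and $5$, from a formula that has the coefficient $1/2$ where Proposition \ref{prop} has $1/8$. No estimator attains those values for the exit time \eqref{tau}.

The large gains occur at high order. Theorem \ref{th1} gives
\[
\frac N{2\pi^2}\le\frac{\Lambda_\infty}{\Lambda_0}\le\frac{\Lambda_\infty}{\Lambda_{\PLL}}\le11.73\,N.
\]
If the unscaled measurement noise has amplitude $\rho$, then $\eps=\rho^{2-1/N}$ and the carrier to noise ratio (CNR) is $\rho^{-2}/2$. As in \cite{EBS}, we compare the CNRs at which two estimators have the same value of $\Lambda/\eps$. The gap between the smoother and the PLL is
\[
\frac{20N}{2N-1}\log_{10}\frac{\Lambda_\infty}{\Lambda_{\PLL}}=10\log_{10}N+O(1)\ \text{dB}.
\]
The same estimate holds with the best filter in place of the PLL.

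These models also show that the square root in \eqref{growth} cannot be improved. The measure $\mu$ has total mass $2\pi P_0\le2\pi N$, and mass at most $1$ outside $[-2,2]$. The part inside contributes at most $2\sigma N/(|\omega|-2)^2$ to $h_\sigma(\omega)$ for $|\omega|>2$. So \eqref{pbar} and \eqref{equiv} give $P_\Delta\le K(1+\sqrt{N/\Delta})$. We also have $1/\pi\le P_\Delta\le N$ and \eqref{decay0}. By Theorem \ref{th2}, for all $N$ and $\Delta$,
\[
c\min\Big(1,\frac{\sqrt{1+N\Delta}}N\Big)\le\Lambda_\Delta\le K\min\Big(1,\frac{\sqrt{1+N\Delta}}N\Big).
\]

\section{Discussion and conclusions}
The example used in \cite{EBS} to separate the MSE from the MTLL compares the detector characteristics $\sin e$ and $2\sin(e/2)$, which have different periods. Theorem \ref{th1} shows that once the carrier is fixed, the two criteria cannot be separated by more than a constant factor in the exponent, for either the filter or the unrestricted smoother. It also shows that no causal filter improves the exponent of the PLL by a factor greater than $5.87$. Larger improvements require delay. Without unstable poles, multiplying the best causal exponent by a large factor $n$ takes a lag of at least $cn^2/P_0$.

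The level $\pi$ is not essential for the order relations. If lock is declared lost at a level $\theta\ge\pi$, for instance at $2\pi$, the lower bounds on the exponents remain valid. The proof of \eqref{up}, applied with $|r(0)|\ge2\theta$, gives the upper bound $\theta^2/(2P_\Delta)$.

All our results take $\eps\to0$ with the model and the lag fixed, and they do not give the pre-exponential factor. Two questions about constants remain open. The best constant in place of $1/8$ in Theorem \ref{th1} lies between $1/8$ and $\sqrt2/3$. Also, our extremal example for \eqref{main} has an unstable pole, and we have not determined the best constants for models without one.

\end{document}
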